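# Depth sets a critical noise anisotropy for generalization by stochastic gradient descent in diagonal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of stochastic gradient descent (SGD) grows with the curvature of the loss and pushes the weights toward flat solutions. We determine when these solutions generalize, for diagonal linear networks of any depth $\ell\ge2$ that learn a noiseless $k$-sparse $\pm1$ teacher from $n$ Gaussian samples in dimension $d$. The noise covariance is the average of a function $c$ of the Hessian over batches of size $B$. We require only that the local growth exponent of $c$ be bounded and at least one (bounded away from one if $\ell=2$). In the limit of small learning rate followed by long time, we prove that SGD from any positive initial weights approaches the global minima of an effective loss. For $k\ll B\le n\ll d$ and $\ln d=n^{o(1)}$, we reduce the test loss at these minima to one scalar equation. With full batches, generalization is possible somewhere in this regime if and only if $c(\lambda)/\lambda^{\ell/(\ell-1)}$ is unbounded near zero. Otherwise SGD fits the training data and is asymptotically the zero predictor on new data. Every superlinear power law therefore fails at sufficient depth. For such laws we find the critical batch size below which generalization returns. For two layers with weight decay, we find the noise strength at which exact recovery gives way to flatter and worse solutions.

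---

An overparameterized network has a whole valley of solutions that fit the training data, and the learning algorithm decides which one is used. A common account of SGD has two steps: its noise selects flat solutions, and flat solutions generalize [1]. Yang, Tang and Tu [2] worked out the first step in a two-dimensional valley. In their random-shift model the noise covariance $\mathbf C$ is proportional to the square of the Hessian $\mathbf H$. The noise then adds an effective loss, which moves the system to flatter solutions once the noise strength passes a threshold. They argued that these conclusions do not depend on the form of the $\mathbf C$–$\mathbf H$ relation, provided that the two matrices are aligned. Later measurements found layerwise power laws $C_{ii}\propto H_{ii}^\gamma$ with $1\le\gamma\le2$, reaching about $1.4$ for the cross-entropy loss [3].

The rigorous theory of the second step is centered on label noise, for which $\mathbf C\propto\mathbf H$ and SGD decreases $\operatorname{tr}\mathbf H$ [4]. Li, Wang and Arora [5] derived the slow dynamics along a valley for general noise (see also [6]). For label noise in two-layer diagonal networks they proved global convergence and sparse recovery, improving on [7]. Minima of the trace also recover low-rank matrices [8,9], and Ref. [8] discusses how depth alters this. Other sharpness measures can favor very different solutions [10], and mismatched noise can favor sharp ones [11]. We know of no published result that follows SGD with superlinear noise all the way to its test loss.

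Here we do so, and answer two questions: (1) which noise–curvature laws let SGD generalize; (2) how the answer depends on depth, batch size and noise strength. All proofs are in the Supplementary Materials (SM).

*The deep diagonal model with curvature-dependent noise.* The data matrix $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries. The labels are $y=Xw^*$, where the teacher $w^*$ equals $\pm1$ on a set $S$ of $k\ge1$ coordinates and vanishes elsewhere. The student is the diagonal network of depth $\ell$ [12]. Its weights $\theta\in\mathbb R^{2d}$ define the predictor $w$ through

$$p=(p^+,p^-)=(\theta/\ell)^\ell,\qquad w=p^+-p^- .$$

Powers and absolute values of vectors are taken entrywise, and we set $q\equiv2-2/\ell$.

A batch $\mathcal B$ is a uniformly random set of $B$ samples, and $\langle\cdot\rangle$ is the average over batches. The batch loss is $L^{\mathcal B}=\|X_{\mathcal B}w-y_{\mathcal B}\|_2^2/2B$, its Hessian in $\theta$ is $\mathbf H_{\mathcal B}$, and the overall loss is $L=\langle L^{\mathcal B}\rangle$. The test loss, normalized to equal one for the zero predictor, is

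$$\mathcal E(w)=\|w-w^*\|_2^2/k .$$

The updating rule is

$$\theta_{t+1}=\theta_t-\eta\Big[\nabla L(\theta_t)+\xi_t+\varepsilon\nabla\sum_jp_j(\theta_t)\Big].\tag{1}$$

The noise $\xi_t$ is drawn afresh from a distribution that depends on $\theta_t$ but not on $\eta$. For $\theta>0$ it has mean zero, locally bounded moments of all orders and a continuous covariance $\mathbf C(\theta)$. On the valley $\{\theta>0:L=0\}$ we assume

$$\mathbf C=2\sigma\,\langle c(\mathbf H_{\mathcal B})\rangle .\tag{2}$$

The noise law $c$ is positive and $C^1$ on $(0,\infty)$, with $c(0)=0$ and

$$1\le\gamma_-\le\frac{\lambda c'(\lambda)}{c(\lambda)}\le\gamma_+<\infty,\qquad s\equiv q\gamma_->1 .\tag{3}$$

The last condition is automatic for $\ell\ge3$. At $\ell=2$ it excludes the case $c(\lambda)=\lambda$ solved in [5].

Label noise gives $c(\lambda)=\lambda$. The random-shift model of [2], applied to the batch loss, uses the gradient $\nabla L^{\mathcal B}-\mathbf H_{\mathcal B}\mu$ with $\mu\sim N(0,2\sigma I)$. It gives $c(\lambda)=\lambda^2$, and $B=n$ is its original form.

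The term with $\varepsilon\ge0$ weakly breaks the degeneracy of the valley and is ordinary weight decay when $\ell=2$. As in [2], the noise strength is $\Delta=\eta\sigma$. We hold $\sigma>0$ and $\beta\equiv2\varepsilon/\Delta$ fixed as $\eta\to0$.

*SGD finds the global minima of its effective loss.* Define

$$\Psi(\lambda)=\int_0^\lambda\frac{c(u)}u\,du,\qquad K_{\mathcal B}(w)=\frac1BX_{\mathcal B}\operatorname{diag}(|w|^q)X_{\mathcal B}^\top,\qquad \mathcal R(w)=\langle\operatorname{tr}\Psi(K_{\mathcal B}(w))\rangle .$$

At a solution with $p^+_jp^-_j=0$ for all $j$, the matrices $K_{\mathcal B}$ and $\mathbf H_{\mathcal B}$ have the same nonzero eigenvalues, so $\mathcal R$ is a measure of sharpness. Let $\mathcal M$ be the set of minimizers of $\mathcal R(w)+\beta\|w\|_1$ subject to $Xw=y$.

**Theorem 1.** *Fix $X$ of rank $n$ with no zero column, any $1\le B\le n$ and any initial weights $\theta_0>0$. There is a deterministic curve $w(\tau)$ such that, for each $\tau>0$, the predictor at step $\lfloor2\tau/\sigma\eta^2\rfloor$ converges to $w(\tau)$ in probability as $\eta\to0$. Moreover, $\operatorname{dist}(w(\tau),\mathcal M)\to0$ as $\tau\to\infty$.*

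We therefore call the elements of $\mathcal M$ the SGD solutions. The proof uses the mirror-flow structure of diagonal networks [12,13] and the Lyapunov function for such flows [14].

*A force balance fixes the test loss.* We now fix $\ell$ and $c$ and let $n\to\infty$ in the regime

$$k/B\to0,\qquad B\le n,\qquad n/d\to0,\qquad \ln d=n^{o(1)} .\tag{4}$$

"With high probability" (w.h.p.) means with probability tending to one over $X$. Put

$$B_0=n\left(\frac{\sqrt{k/n}}{\omega}\right)^{q},\qquad \omega=\begin{cases}\sqrt{2\ln(d/n)},&\ell=2,\\[2pt] \big(\tfrac dn\,\mathbb E|g|^{q'}\big)^{1/q'},&\ell\ge3,\end{cases}$$

where $g\sim N(0,1)$ and $q'=q/(q-1)$. We will show that $B_0$ is the least Hessian trace needed to fit the labels using only coordinates outside $S$.

Suppose the network learns a fraction $1-\alpha$ of the teacher and memorizes the rest. Learning creates $k$ Hessian eigenvalues of size $(1-\alpha)^q$. Memorizing creates a trace $B_0\alpha^q$, spread evenly over $B$ eigenvalues. The noise pushes against both groups, and the two forces balance when

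$$\frac{c\big((1-\alpha)^q\big)}{1-\alpha}=\frac Bk\,\frac{c(\rho\,\alpha^q)}{\alpha},\qquad\rho\equiv\frac{B_0}B .\tag{5}$$

By Eq. 3 there is a unique root $\alpha_*\in(0,1)$. Our main result is that this picture is asymptotically exact.

**Theorem 2.** *Assume Eqs. 3 and 4 and $\beta=0$. W.h.p., uniformly over $\hat w\in\mathcal M$,*

$$\|\hat w-(1-\alpha_*)w^*\|_2=o(\sqrt k),\qquad\text{so that}\qquad\mathcal E(\hat w)=\alpha_*^2+o(1).$$

*If $\rho\to0$, which always holds for $B=n$, then $\mathcal E(\hat w)=(1+o(1))\alpha_*^2$. With*

$$\Lambda\equiv\frac Bk\,c(\rho),$$

*the test loss tends to $0$ if and only if $\Lambda\to\infty$, and to $1$ if and only if $\Lambda\to0$.*

For a power law $c(\lambda)=\lambda^\gamma$, Eq. 5 gives the closed form

$$\alpha_*=\frac1{1+\Lambda^{1/(q\gamma-1)}},\qquad\Lambda=\frac Bk\Big(\frac{B_0}B\Big)^\gamma .\tag{6}$$

A related competition between signal and bulk coordinates governs minimum-norm interpolation [15]. Here it takes place in the Hessian spectrum, where the noise law sets the relative price of the two groups.

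*Depth sets a critical anisotropy.* Theorem 2 classifies the noise laws.

**Corollary.** *Assume Eq. 3, $B=n$ and $\beta=0$, and let $\gamma_c=\ell/(\ell-1)$.*

*(a) If $c(\lambda)=O(\lambda^{\gamma_c})$ as $\lambda\to0$, then along every sequence satisfying Eq. 4, w.h.p. all SGD solutions have $\|\hat w\|_2=o(\|w^*\|_2)$ and $\mathcal E(\hat w)\to1$.*

*(b) Otherwise there is a sequence satisfying Eq. 4 along which, w.h.p., all SGD solutions have $\mathcal E(\hat w)\to0$.*

For power laws with $\gamma<\gamma_c$, setting $\Lambda$ to order one in Eq. 6 gives the sample size at which full-batch learning sets in:

$$n\asymp k\,[\ln(d/n)]^{\gamma/(2-\gamma)}\quad(\ell=2),\qquad n\asymp k^{1-\nu}d^{\,\nu},\quad\nu=\frac{\gamma(\ell-2)}{\ell-\gamma}\quad(\ell\ge3).$$

For $\ell\ge3$ the exponent $\nu$ increases with $\gamma$ and reaches one at $\gamma_c$. At that point the benefit of sparsity is gone.

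Since $\gamma_c$ decreases to one with depth, every exponent $\gamma>1$ fails once $\ell\ge\gamma/(\gamma-1)$. The exponent $1.4$ fails from depth four, and the full-batch random-shift model fails at every depth. In these cases the noise does find flat solutions: their effective loss $\mathcal R$ is a vanishing fraction of the teacher's. It finds them by replacing a few large eigenvalues, which carry the signal, with many small ones, which memorize.

*The effects of batch size and noise strength.* For a power law with $\gamma>1$ we can write

$$\Lambda=(B_c/B)^{\gamma-1},\qquad B_c=B_0\,(B_0/k)^{1/(\gamma-1)} .$$

Within the regime of Eq. 4, SGD therefore generalizes for $B\ll B_c$ and learns nothing for $B\gg B_c$. For the random-shift model with two layers,

$$\mathcal E=\Big(\frac B{B+B_c}\Big)^2+o(1),\qquad B_c=\frac n{2\ln(d/n)} .$$

This large-batch generalization gap [1] persists at small learning rate and long training time.

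Weight decay makes the noise strength matter as well. For $\ell=2$ define

$$\Delta^*=\frac{2\varepsilon B_0}k=\varepsilon\sqrt{\frac{2n}{k\ln(d/n)}},\qquad\vartheta=\frac{\Delta^*}\Delta=\frac{\beta B_0}k .$$

**Theorem 3.** *Let $\ell=2$, $c(\lambda)=\lambda^\gamma$ with $\gamma>1$, and $\beta\ge0$. Assume Eq. 4 and $B_0/k\to\infty$. Then w.h.p.:*

*(a) If $\liminf(\rho+\vartheta)>1$, then $\mathcal M=\{w^*\}$.*

*(b) If $\limsup(\rho+\vartheta)<1$, then $w^*\notin\mathcal M$.*

*(c) If $\vartheta\in(0,1)$ is fixed and $\Lambda$ is bounded, every $\hat w\in\mathcal M$ satisfies $\|\hat w-(1-\alpha)w^*\|_2=o(\sqrt k)$, where $\alpha\in(0,1)$ solves $(1-\alpha)^{\gamma-1}=\Lambda\alpha^{\gamma-1}+\vartheta$.*

Without weight decay, exact recovery thus ends sharply at $B=B_0$, for every $\gamma>1$. For the full-batch random-shift model with weight decay, and a fixed ratio $\Delta/\Delta^*$,

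$$\mathcal E=0\quad(\Delta<\Delta^*),\qquad\mathcal E\to(1-\Delta^*/\Delta)^2\quad(\Delta>\Delta^*).$$

This is a high-dimensional counterpart of the transition between Phases I and II in [2]. Its threshold is again proportional to $\varepsilon$, and its order parameter $\alpha$ again grows linearly. Here, however, the weak-noise phase is the one that recovers the teacher.

*Discussions.* Every noise law considered here drives SGD to the flattest solutions, as that law measures flatness. This supports the first step of the picture in [2]. The second step depends on the law. Among power laws with $\gamma\ge1$, only the linear one can generalize with full batches at all depths, while smaller batches can repair the others.

The results have definite limits. They concern diagonal linear networks, Gaussian inputs and a noiseless $\pm1$ teacher. The limits are taken in the order $\eta\to0$, $\tau\to\infty$, $n\to\infty$, so they say nothing about divergence at large learning rate. Eq. 2 is a model of the noise. The exponents of [3] are layerwise fits to diagonal entries and do not establish Eq. 2 for real networks. The per-sample law proposed there corresponds to $B=1$, which Theorem 1 covers and Theorem 2 does not.

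---

# SUPPLEMENTARY MATERIALS

## I. Supplementary materials of the learning dynamics

### A. Properties of the effective loss

By Eq. 3, $\Psi$ is increasing, convex and $C^1$ on $[0,\infty)$, and $c/\gamma_+\le\Psi\le c$. Both $c(u\lambda)/c(\lambda)$ and $\Psi(u\lambda)/\Psi(\lambda)$ lie between $u^{\gamma_-}$ and $u^{\gamma_+}$. We call these the scaling bounds.

On positive semidefinite matrices, $\operatorname{tr}\Psi(K)$ is convex and monotone, with gradient $\Psi'(K)$ [16]. It is also superadditive (Rotfel'd's inequality):

$$\operatorname{tr}\Psi(K_1+K_2)\ge\operatorname{tr}\Psi(K_1)+\operatorname{tr}\Psi(K_2).\tag{S1}$$

To see this, write $K_i=J_iJ_i^\top$ and $J=[J_1,J_2]$. The left side equals $\operatorname{tr}\Psi(J^\top J)$, and by convexity it does not increase when the off-diagonal blocks are deleted.

Let $A=[X,-X]$ and, for $p\ge0$, put

$$R(p)=\Big\langle\operatorname{tr}\Psi\big(A_{\mathcal B}\operatorname{diag}(p^q)A_{\mathcal B}^\top/B\big)\Big\rangle+\beta\sum_jp_j .$$

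This function is convex and coercive. It satisfies $R(p)\ge\mathcal R(w)+\beta\|w\|_1$, with equality when $p^+_jp^-_j=0$ for all $j$. The two functions therefore have the same minimum over interpolating points.

For $p>0$ the matrix inside $\Psi$ is positive definite, so $\nabla R$ is locally Lipschitz there. Since $\partial p_j/\partial\theta_j=p_j^{q/2}$, on the valley we have $\mathbf H_{\mathcal B}=J^\top J/B$ with $J=A_{\mathcal B}\operatorname{diag}(p^{q/2})$. The identity $c(J^\top J/B)=J^\top\Psi'(JJ^\top/B)J/B$ then gives

$$\frac{\partial R}{\partial p_j}=\frac q{p_j}\langle c(\mathbf H_{\mathcal B})\rangle_{jj}+\beta .\tag{S2}$$

### B. The slow flow and its global convergence

Let $\psi(u)=\ln u$ if $q=1$, and $\psi(u)=u^{1-q}/(1-q)$ otherwise. Let $\Pi$ be the orthogonal projector onto $\ker A$, and define

$$z=\Pi\psi(p),\qquad r=Ap-y .$$

We claim that $p\mapsto(z,r)$ is a diffeomorphism from the open orthant onto $\mathcal Z\times\mathbb R^n$, where $\mathcal Z$ is open in $\ker A$.

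If $p$ and $\tilde p$ have the same image, then $(\psi(p)-\psi(\tilde p))\cdot(p-\tilde p)=0$. Since $\psi'>0$, this forces $p=\tilde p$. The same argument shows that the differential is injective.

Next take $p^0>0$ and any $r$. The set $\{p\ge0:Ap=y+r\}$ contains positive points, because $A=[X,-X]$ and $X$ is onto. On this set minimize

$$\sum_j\int_{p_j^0}^{p_j}[\psi(u)-\psi(p^0_j)]\,du .$$

Each term is convex and coercive, with slope $-\infty$ at zero, so a minimizer exists and is positive. Its optimality condition is $\Pi\psi(p)=\Pi\psi(p^0)$. This proves the claim.

Write $p(z)$ for the point with coordinates $(z,0)$. Define the slow flow by

$$\dot z=-\Pi\nabla R(p(z)),\qquad z(0)=z(\theta_0),\tag{S3}$$

and let $p(\tau)$ and $w(\tau)$ be the corresponding curves. Since $\dot p\in\ker A$, we have $\dot R=-\dot\psi\cdot\dot p\le0$.

For any $\bar p\ge0$ with $A\bar p=y$, set

$$\mathcal D(p)=\sum_j\Big[\frac{p_j^{2-q}}{2-q}-\bar p_j\psi(p_j)\Big].$$

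This is bounded below. Because $p-\bar p\in\ker A$ and $R$ is convex,

$$\dot{\mathcal D}=(p-\bar p)\cdot\dot\psi=-(p-\bar p)\cdot\nabla R(p)\le R(\bar p)-R(p).\tag{S4}$$

If $\bar p>0$, the sublevel sets of $\mathcal D$ are compact in the open orthant. Eq. S4 then shows that the flow exists for all $\tau$.

Now take $\bar p$ to be a minimizer of $R$ among interpolating points. Integrating Eq. S4 and using $\dot R\le0$ gives $R(p(\tau))-R(\bar p)=O(1/\tau)$. By coercivity and continuity, $\operatorname{dist}(w(\tau),\mathcal M)\to0$.

### C. Proof of Theorem 1

It remains to show that SGD follows Eq. S3. Fix $\tau>0$ and set $N=\lfloor2\tau/\sigma\eta^2\rfloor$ and $t_0=\lceil\eta^{-3/2}\rceil$.

Let $\mathcal K$ be the set of $\theta>0$ for which $L\le L(\theta_0)+1$ and $z$ lies in a fixed compact neighborhood of $z([0,\tau])$ inside $\mathcal Z$. By Sec. IB, $\mathcal K$ is compact in the open orthant. Write $L_t=L(\theta_t)$. Let $t_*$ be the first time at which either $\theta_t\notin\mathcal K$, or $t\ge t_0$ and $L_t>\eta^{1/4}$.

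By the moment assumption, with probability $1-o(1)$ all steps before $\min(N,t_*)$ are shorter than $\eta^{1/2}$. We may therefore modify $\theta\mapsto\psi(p(\theta))$ outside a neighborhood of $\mathcal K$ so that it is smooth with bounded derivatives.

*The loss becomes small.* We have $\nabla L=\operatorname{diag}(p^{q/2})A^\top r/n$. On $\mathcal K$ this gives $\kappa L\le\|\nabla L\|_2^2=O(L)$ for some $\kappa>0$. Since $L$ is a polynomial and $\varepsilon=O(\eta)$, for $t<t_*$ and $i=2,3$,

$$\mathbb E_t[L_{t+1}-L_t]\le-\kappa\eta L_t+O(\eta^2),\qquad\mathbb E_t|L_{t+1}-L_t|^i=O(\eta^iL_t^{i/2}+\eta^{2i}).$$

Up to time $\min(t_0,t_*)$, the upward drift and the martingale variance are both $O(\eta^2t_0)=o(1)$. By Doob's inequality, $L_t\le L_0+1$ throughout this period with probability $1-o(1)$.

Expanding the cube and using Young's inequality gives $\mathbb E_tL_{t+1}^3\le(1-\kappa\eta)L_t^3+O(\eta^4)$. Hence $\mathbb E[L_t^3\mathbf 1_{t\le t_*}]=O(\eta^3)$ for $t\ge t_0$. The probability that $L_t>\eta^{1/4}$ at some $t_0\le t\le\min(N,t_*)$ is thus $O(N\eta^{9/4})=o(1)$.

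*The slow coordinate follows the flow.* As a function of $\theta_j$, $\psi(p_j)$ has first derivative $p_j^{-q/2}$ and second derivative $-q/(2p_j)$. The first-order contribution of $\nabla L$ to $z_{t+1}-z_t$ is $-\eta\Pi A^\top r/n=0$. Taylor's formula therefore gives

$$\mathbb E_t[z_{t+1}-z_t]=-\Pi\Big(\eta\varepsilon+\frac{q\eta^2}{4p_j}\big[C_{jj}+(\partial_jL)^2\big]\Big)_j+O(\eta^3).$$

For $t_0\le t<t_*$, the point $\theta_t$ is uniformly within $o(1)$ of the valley point with the same $z$. By continuity and Eqs. 2 and S2, the conditional mean equals

$$-\frac{\sigma\eta^2}2\big[\Pi\nabla R(p(z_t))+o(1)\big].$$

On the valley, the range of $\mathbf C$ lies in that of $\operatorname{diag}(p^{q/2})A^\top$, which $\Pi\operatorname{diag}(p^{-q/2})$ annihilates. The conditional variance of the increment is thus $o(\eta^2)$.

For $t<\min(t_0,t_*)$, the mean and variance are both $O(\eta^2)$, so these steps contribute $o(1)$ in total. The inequalities of Doob and Gronwall now give

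$$\max_{t\le\min(N,t_*)}\|z_t-z(\sigma\eta^2t/2)\|_2\to0$$

in probability. Together with the loss bound, this shows that $t_*>N$ with probability $1-o(1)$, and that $(z_N,r_N)\to(z(\tau),0)$. ∎

## II. Supplementary materials of the cost of memorization

From here on Eq. 4 is assumed, and $x_j$ is the $j$th column of $X$. For an interpolating $w$, put

$$e=\|w-w^*\|_2/\sqrt k,\qquad b=1-w\cdot w^*/k .$$

Then $|b|\le e$ and $\mathcal E=e^2$. For every $\alpha$,

$$\|w-(1-\alpha)w^*\|_2^2/k=e^2-2\alpha b+\alpha^2 .\tag{S5}$$

### A. Standard Gaussian estimates

Let $Y$ be a standard Gaussian matrix with $n$ rows, and let $g$ be a standard Gaussian vector. We use the following three results, each valid with probability at least $1-\exp(-u^2/2)$.

- For a compact set $\mathcal T$ of unit vectors [17]: $\min_{h\in\mathcal T}\|Yh\|_2\ge\sqrt{n-1}-\mathbb E\max_{h\in\mathcal T}g\cdot h-u$.
- For fixed weights $a\ge0$ [17]: $\|Y\operatorname{diag}(a)^{1/2}\|\le\|a\|_1^{1/2}+(\sqrt n+u)\|a\|_\infty^{1/2}$.
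- For a fixed matrix $Q\succeq0$ [18]: $g^\top Qg\ge\operatorname{tr}Q-\sqrt2\,u\|Q\|_F$.

Since $\ln d=o(n)$, the last bound gives $\min_j\|x_j\|_2^2\ge(1-o(1))n$ w.h.p.

Let $G=X_{\mathcal B,S}^\top X_{\mathcal B,S}/B$. This $k\times k$ matrix has the same nonzero eigenvalues as $K_*\equiv K_{\mathcal B}(w^*)$. For a fixed batch, all moments of $\|G-I\|$ tend to zero because $k/B\to0$. By Fubini's theorem and Markov's inequality, each continuous $F$ of polynomial growth satisfies, w.h.p.,

$$\Big\langle\sup_{0\le u\le1}\|F(uG)-F(u)I\|\Big\rangle=o(1).\tag{S6}$$

### B. A lower bound for every interpolator

**Lemma 1.** *W.h.p., every $w$ with $Xw=y$ satisfies $\|w_{S^c}\|_q^q\ge(1-o(1))B_0e^q$.*

*Proof.* Put $W=\omega n^{1-1/q}$ and fix $\delta\in(0,1)$. Let $\mathcal T$ be the set of unit vectors $h$ with $\|h_{S^c}\|_q\le(1-\delta)\sqrt n/W$.

For $\ell\ge3$ and $h\in\mathcal T$,

$$g\cdot h\le\|g_S\|_2+\|g\|_{q'}\|h_{S^c}\|_q,\qquad\mathbb E\|g\|_{q'}\le W .$$

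For $\ell=2$ we have $W=\omega$ and

$$g\cdot h\le\|g_S\|_2+\omega\|h_{S^c}\|_1+\|(|g|-\omega)_+\|_2 .$$

The last term has second moment $O(d\,\omega^{-3}\exp(-\omega^2/2))=o(n)$.

In both cases $\mathbb E\max_{\mathcal T}g\cdot h\le(1-\delta+o(1))\sqrt n$. The first estimate of Sec. IIA shows that w.h.p. $\ker X$ does not meet $\mathcal T$. Apply this to $h=w-w^*$, use $(\sqrt{nk}/W)^q=B_0$, and let $\delta\to0$ slowly. ∎

### C. A memorizing solution with a flat spectrum

Lemma 1 is attained by a solution that spreads its curvature evenly in every batch.

**Lemma 2.** *W.h.p. there is a vector $m$ supported outside $S$ with $Xm=y$ and $\|m\|_q^q\le(1+o(1))B_0$ such that, for every batch,*

$$K_{\mathcal B}(m)\preceq(1+o(1))\,\rho\,(I+Z_{\mathcal B}).$$

*Here $Z_{\mathcal B}\succeq0$ has rank at most one and trace at most $\chi\equiv12(\ln d)^2(\ln n)B/n$.*

*Proof.* Condition on $X_S$ and put $\hat y=y/\|y\|_2$. W.h.p., $\|y\|_2=(1+o(1))\sqrt{nk}$ and $\max_i\hat y_i^2\le3\ln n/n$. Split $S^c$ into fixed sets $I_1$ and $I_2$, with $|I_2|=N_2=\lceil\sqrt{nd}\rceil$. Then $|I_1|=(1-o(1))d$.

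*An approximate fit on $I_1$.* For $j\in I_1$ write $x_j=g_j\hat y+x_j'$. The $g_j$ are standard Gaussian, and the $x'_j$ are independent standard Gaussian vectors in $\hat y^\perp$. Put $m^1=\|y\|_2\,f/(f\cdot g)$, with $f$ chosen as follows.

For $\ell=2$, let $f_j=\operatorname{sgn}g_j$ at the $N_1=\lceil n\ln(d/n)\rceil$ indices with the largest $|g_j|$, and $f_j=0$ elsewhere. For fixed $\delta\in(0,1)$, the number of indices with $|g_j|>(1-\delta)\omega$ is binomial with mean much larger than $N_1$. Hence $f\cdot g\ge(1-o(1))N_1\omega$ w.h.p.

For $\ell\ge3$, let $f_j=\operatorname{sgn}(g_j)|g_j|^{q'-1}$ if $|g_j|^{q'}\le\sqrt{d/n}$, and $f_j=0$ otherwise. By Chebyshev's inequality, $f\cdot g=\|f\|_q^q=(1+o(1))n\omega^{q'}$ and $\|f\|_2^2=O(d)$ w.h.p.

In both cases the weights $a=|m^1|^q$ satisfy

$$\|a\|_1\le(1+o(1))B_0,\qquad\|a\|_\infty=o(B_0/n).$$

Conditionally on $g$, the second estimate of Sec. IIA gives $\|\sum_ja_jx_j'x_j'^\top\|\le(1+o(1))B_0$. Also $\max_jg_j^2\le3\ln d$ w.h.p., and

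$$x_jx_j^\top\preceq\Big(1+\frac1{\ln d}\Big)x_j'x_j'^\top+(1+\ln d)\,g_j^2\,\hat y\hat y^\top .$$

Therefore

$$X\operatorname{diag}(a)X^\top\preceq(1+o(1))B_0\big[I+4(\ln d)^2\hat y\hat y^\top\big].\tag{S7}$$

The fit is $Xm^1=y+v$ with $v=\sum_jm^1_jx_j'$, and $\|v\|_2\le2\sqrt n\,\|m^1\|_2$ w.h.p. We claim that

$$N_2^{1-q}\|v\|_2^q=o(B_0).\tag{S8}$$

For $\ell=2$ this holds because $\|v\|_2=O(B_0\sqrt{n/N_1})$. For $\ell\ge3$ we have $\|v\|_2=O(\|y\|_2\sqrt{n/d})$ and $B_0\asymp\|y\|_2^qd^{1-q}$, so the left side is $O(B_0\sqrt{n/d})$.

*An exact correction on $I_2$.* We remove $v$ by a Kashin-type representation [20]. Symmetrization and contraction [19] give

$$\mathbb E\sup_{\|h\|_2=1}\Big|\,\|X_{I_2}^\top h\|_1-N_2\sqrt{2/\pi}\,\Big|\le4\sqrt{nN_2}=o(N_2).$$

So w.h.p. $\|X_{I_2}^\top h\|_1\ge N_2\|h\|_2/2$ for all $h$. By duality there is a vector $m^2$ supported on $I_2$ with $Xm^2=-v$ and $\|m^2\|_\infty\le2\|v\|_2/N_2$.

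W.h.p. $\|X_{I_2}\|^2\le2N_2$. Eq. S8 then shows that $\|m^2\|_q^q$ and $\|X\operatorname{diag}(|m^2|^q)X^\top\|$ are both $o(B_0)$. Take $m=m^1+m^2$, add this bound to Eq. S7, and restrict to the rows and columns of a batch. ∎

We will use two consequences of $\chi=n^{o(1)}B/n$. First, $\chi^{\gamma_+}/B\le n^{o(1)-1}$. Second, $\rho\chi\le n^{o(1)}\sqrt{k/n}$. Thus

$$(1+\chi)^{\gamma_+}=o(B),\qquad\rho\chi+(\rho\chi)^{\gamma_+}=o(k).\tag{S9}$$

## III. Supplementary materials of the test loss

All statements below hold on one event of probability tending to one, uniformly over interpolating $w$.

### A. Matching bounds on the effective loss

Define

$$\phi(u)=\Psi(u^q),\qquad\phi_n(u)=\frac Bk\Psi(\rho u^q).$$

Eq. 5 reads $\phi'(1-\alpha)=\phi_n'(\alpha)$. Both derivatives have logarithmic slope between $s-1>0$ and $q\gamma_+-1$. Also $\phi'(1)=qc(1)$ and $\phi_n(1)\asymp\phi_n'(1)=q\Lambda$.

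*Lower bounds.* The batch average of $\operatorname{tr}K_{\mathcal B}(w)$ is $\sum_j|w_j|^q\|x_j\|_2^2/n$. Apply Eq. S1 to the split $w=w_S+w_{S^c}$, and apply Jensen's inequality to the $B$ eigenvalues of the second part. With Lemma 1 and the scaling bounds, this gives

$$\mathcal R(w)\ge\mathcal R(w_S)+(1-o(1))\,k\phi_n(e).\tag{S10}$$

The matrix $K_{\mathcal B}(w_S)$ has rank at most $k$, and $\|w_S\|_q^q/k\ge|1-b|^q$. Jensen's inequality then gives

$$\mathcal R(w_S)\ge(1-o(1))\,k\phi(|1-b|).\tag{S11}$$

Near the teacher we need a finer bound. Convexity of $\operatorname{tr}\Psi$ gives

$$\mathcal R(w)-\mathcal R(w^*)\ge\sum_j\pi_j\big(|w_j|^q-|w_j^*|^q\big),\qquad\pi_j=\frac1B\big\langle x_{j,\mathcal B}^\top\Psi'(K_*)x_{j,\mathcal B}\big\rangle .\tag{S12}$$

This inequality holds for every vector, and we apply it to $w_S$. For $j\in S$, Eq. S6 shows that $\pi_j=\langle c(G)_{jj}\rangle=c(1)+o(1)$ uniformly. Since $|w_j|^q-1\ge q(w_jw_j^*-1)$ and $\|w_S-w^*\|_1\le ke$,

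$$\mathcal R(w_S)\ge\mathcal R(w^*)-k\phi'(1)\,\big(b+o(1)e\big).\tag{S13}$$

*Upper bounds.* Lemma 2, the scaling bounds and Eq. S9 give

$$\mathcal R(m)\le(1+o(1))\big[B+(1+\chi)^{\gamma_+}\big]\Psi(\rho)=(1+o(1))\,k\phi_n(1).\tag{S14}$$

Now let $w_\alpha=(1-\alpha)w^*+\alpha m$ with $\alpha\in[0,1]$, and suppose that $\zeta\equiv\rho\alpha^q\le1$. This vector interpolates the data. With $M=(1-\alpha)^qK_*$ and $\zeta'=(1+o(1))\zeta$, Lemma 2 gives

$$K_{\mathcal B}(w_\alpha)\preceq M+\zeta'I+\zeta'Z_{\mathcal B}.$$

Since $M$ has rank at most $k$, monotonicity and convexity yield

$$\operatorname{tr}\Psi(K_{\mathcal B}(w_\alpha))\le\operatorname{tr}\Psi(M)+B\Psi(\zeta')+k\zeta'\Psi'(\|G\|+\zeta')+\zeta'\chi\,\Psi'(\|G\|+\zeta'+\zeta'\chi).$$

Average over batches, using $\Psi'(u)=O(1+u^{\gamma_+-1})$ and Eq. S6. The last term becomes $O(\zeta\chi+(\zeta\chi)^{\gamma_+})$, which is $o(k\alpha)$ by Eq. S9. Therefore

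$$\mathcal R(w_\alpha)\le\mathcal R((1-\alpha)w^*)+(1+o(1))\,k\phi_n(\alpha)+O(k\zeta)+o(k\alpha).\tag{S15}$$

Finally, Eq. S6 gives

$$\mathcal R((1-\alpha)w^*)=k\phi(1-\alpha)+o(k).\tag{S16}$$

The derivative of the left side in $\alpha$ is $-\frac q{1-\alpha}\langle\operatorname{tr}c((1-\alpha)^qG)\rangle$. For $\alpha\to0$, Eq. S6 therefore also gives

$$\mathcal R((1-\alpha)w^*)=\mathcal R(w^*)-(1+o(1))\,k\phi'(1)\,\alpha .\tag{S17}$$

### B. Proof of Theorem 2

Let $e$ and $b$ refer to any $\hat w\in\mathcal M$. At $\alpha=\alpha_*$, Eq. 5 implies $c(\zeta)\le c(1)k/B$. So $\zeta\to0$, and Eq. S15 applies. By passing to subsequences, it suffices to treat three cases.

*Case 1: $\Lambda\to0$.* Here $\phi'(1-\alpha_*)\le q\Lambda$, so $\alpha_*\to1$. Combine $\mathcal R(\hat w)\le\mathcal R(m)$ with Eqs. S10, S11 and S14. This gives

$$\phi_n(e)\le(1+o(1))\phi_n(1),\qquad\phi(|1-b|)=O(\Lambda).$$

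Hence $e\le1+o(1)$ and $b\to1$, and the right side of Eq. S5 at $\alpha_*$ tends to zero.

*Case 2: $\Lambda\asymp1$.* By the bounds on the logarithmic slopes, $\alpha_*$ stays away from $0$ and $1$. Compare $\hat w$ with $w_{\alpha_*}$, using Eqs. S10, S11, S15 and S16. This shows that $e$ is bounded and that

$$\phi(|1-b|)+\phi_n(e)\le\phi(1-\alpha_*)+\phi_n(\alpha_*)+o(1).$$

Bound $\phi_n(e)$ below by the tangent at $\alpha_*$, and use $\phi_n'(\alpha_*)=\phi'(1-\alpha_*)$. We obtain

$$\Big[\phi(|1-b|)-\phi(1-\alpha_*)+\phi'(1-\alpha_*)(b-\alpha_*)\Big]+\phi'(1-\alpha_*)\,(e-b)\le o(1).$$

Both terms are nonnegative. The function $\phi(|\cdot|)$ is fixed and strictly convex, so the first term forces $b-\alpha_*\to0$. The second forces $e-b\to0$. Eq. S5 again tends to zero.

*Case 3: $\Lambda\to\infty$.* Since $q\Lambda\alpha_*^{q\gamma_+-1}\le\phi_n'(\alpha_*)\le\phi'(1)$, we have $\alpha_*\to0$. Eq. S10 and $\mathcal R(\hat w)\le\mathcal R(w^*)=O(k)$ give $\phi_n(e)=O(1)$. Hence $e\to0$.

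This proves the first assertion and the two equivalences. In Cases 1 and 2 it also proves the relative assertion, since $\alpha_*\asymp1$ there.

It remains to treat Case 3 with $\rho\to0$. Then $\zeta=o(\alpha_*)$, $\phi_n'(\alpha_*)=\phi'(1)+o(1)$ and $\phi_n(\alpha_*)\asymp\alpha_*$. Eqs. S10, S13, S15 and S17 give

$$(1-o(1))\phi_n(e)-\phi'(1)\big(b+o(1)e\big)\le\phi_n(\alpha_*)-\phi'(1)\alpha_*+o(\alpha_*).$$

Put $x=e/\alpha_*$. For $x\ge1$ we have $\phi_n(e)\ge x^s\phi_n(\alpha_*)$, and $s>1$, so $x$ is bounded. For every $x\ge0$, the lower bound on the logarithmic slope of $\phi_n'$ gives

$$\phi_n(e)-\phi_n(\alpha_*)\ge\alpha_*\phi_n'(\alpha_*)\,\frac{x^s-1}s .$$

Substituting and dividing by $\alpha_*\phi'(1)$, we find

$$\Big[\frac{x^s-1}s-(x-1)\Big]+\frac{e-b}{\alpha_*}\le o(1).$$

Both terms are nonnegative, and the first vanishes only at $x=1$. Hence $e/\alpha_*\to1$. ∎

### C. Proof of the Corollary

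For $B=n$ we have $\rho=(\sqrt{k/n}/\omega)^q\to0$. Since $\gamma_c=2/q$, it follows that

$$\Lambda=\frac{c(\rho)}{\omega^2\rho^{\gamma_c}} .$$

Because $\omega\to\infty$, the hypothesis of (a) gives $\Lambda\to0$. Then $\alpha_*\to1$, and Theorem 2 proves (a).

For (b), choose $\lambda_i\to0$ with $D_i\equiv c(\lambda_i)/\lambda_i^{\gamma_c}\to\infty$. Take $k=1$ and $n=\lceil\omega^{-2}\lambda_i^{-\gamma_c}\rceil$, recalling that $\omega$ depends only on $d/n$. Let $d/n$ be an integer that tends to infinity so slowly that $\omega^2=o(D_i)$, $n\to\infty$ and Eq. 4 holds. Then $\rho/\lambda_i\to1$, so $\Lambda=(1+o(1))D_i/\omega^2\to\infty$. ∎

### D. Proof of Theorem 3

Now $q=1$, $\Psi'(\lambda)=\lambda^{\gamma-1}$ and $\phi'(1)=1$. Lemmas 1 and 2, together with $B_0/k\to\infty$, give

$$\beta(\|w\|_1-k)\ge(1-o(1))\,k\vartheta e,\qquad\beta(\|w_\alpha\|_1-k)\le(1+o(1))\,k\vartheta\alpha .\tag{S18}$$

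*(a)* We bound $\pi_j$ from below for $j\notin S$. Let $P_{\mathcal B}$ be the orthogonal projector in $\mathbb R^n$ onto the span of the teacher columns, with their entries outside $\mathcal B$ set to zero. Put

$$Q=\frac1B\Big\langle\min\{1,\lambda_{\min}(G)\}^{\gamma-1}P_{\mathcal B}\Big\rangle .$$

This matrix depends only on $X_S$, and $\pi_j\ge x_j^\top Qx_j$. By Eq. S6, $\operatorname{tr}Q=(1-o(1))k/B$.

Each sample lies in a fraction $B/n$ of the batches, so $Q\preceq I/n$ and $\|Q\|_F^2\le k/(nB)$. The third estimate of Sec. IIA with $u=2\sqrt{\ln d}$ gives, for all $j\notin S$ simultaneously,

$$\frac{B_0}k\,\pi_j\ge(1-o(1))\rho-O\Big(\sqrt{\frac{\rho B_0\ln d}{nk}}\Big)\ge(1-o(1))\rho-o(1).$$

The last step uses $B_0\le\sqrt{nk}$ and $\sqrt\rho\le1+\rho$.

In Eq. S12 the terms with $j\in S$ sum to at least $-(1+o(1))ke$. Lemma 1 and Eq. S18 then show that the objective at $w$ exceeds that at $w^*$ by at least

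$$ke\,\big[(1-o(1))(\rho+\vartheta)-1-o(1)\big].$$

This is positive for every interpolating $w\ne w^*$.

*(b)* The right derivative of $\mathcal R(w_\alpha)+\beta\|w_\alpha\|_1$ at $\alpha=0$ is

$$-\langle\operatorname{tr}G^\gamma\rangle+\big\langle\operatorname{tr}\big(K_*^{\gamma-1}K_{\mathcal B}(m)\big)\big\rangle+\beta(\|m\|_1-k).$$

By Lemma 2 and Eqs. S6, S9 and S18, this is at most $k[-1+\rho+\vartheta+o(1)]$, which is negative. So $w^*$ is not a minimizer.

*(c)* Since $\rho^\gamma=\Lambda k/B\to0$, Eq. S15 applies with $\zeta\to0$. By Eq. S18, adding $\beta(\|w\|_1-k)$ to the objective replaces $\phi_n(u)$ by the convex function $\phi_n(u)+\vartheta u$ in Eqs. S10 and S15. The balance condition becomes $\phi'(1-\alpha)=\phi_n'(\alpha)+\vartheta$, which is the stated equation.

The term $\vartheta e$ keeps $e$ bounded, and $\phi'(1-\alpha)\ge\vartheta>0$. These are the two facts used in Case 2 of Sec. IIIB. That argument gives $b-\alpha\to0$ and $e-b\to0$, and Eq. S5 completes the proof. ∎
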